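\documentclass[10pt]{article}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{algorithm, algpseudocode, url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{{\mathbb C}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\vecop}{\mathrm{vec}}
\newcommand{\J}{\mathsf J}
\newcommand{\calG}{\mathcal G}
\newcommand{\va}{\bm a}
\newcommand{\ve}{\bm e}
\newcommand{\vg}{\bm g}
\newcommand{\vn}{\bm n}
\newcommand{\vp}{\bm p}
\newcommand{\vr}{\bm r}
\newcommand{\vu}{\bm u}
\newcommand{\vv}{\bm v}
\newcommand{\vw}{\bm w}
\newcommand{\vy}{\bm y}
\newcommand{\vxi}{\bm\xi}
\newcommand{\vzeta}{\bm\zeta}

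\title{The cost of tensorized probing in sketched~rational~approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The poles of a rational approximant of a large matrix-valued function $F$ can be chosen cheaply by approximating the scalar surrogate $\vu^TF(z)\vv$, where $\vu$ and $\vv$ are Gaussian vectors. In experiments such tensorized probes behave like full Gaussian probes. We show that they are strictly weaker once the approximant is fitted to the surrogate, and we determine by how much. If, with a fixed probability, the surrogate can be approximated on a disc with degree $d$, then $F$ can be approximated with a common denominator of degree $\lfloor 5d/2\rfloor$. The error in the Hankel norm grows by a factor $O(d^3)$, independently of the matrix size. This degree is optimal for every $d$, whereas $2d$ suffices for a full probe. If the poles must be computed from the surrogate alone, the correct factor is $3$: cubing the denominator works, and no rule with fewer than $3d-2$ poles does. For $\ell$ tensorized probes we give an explicit rule with $d+2\lfloor d/\ell\rfloor$ poles.
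\end{abstract}

\section{Introduction}

We study how much a few random probes reveal about the rational approximation of a matrix-valued function $F\colon\Sigma\to\C^{m\times n}$. Approximants
\begin{equation}\label{eq:common}
F(z)\approx P(z)/q(z)
\end{equation}
with a matrix polynomial $P$ and a scalar polynomial $q$ are the starting point of many solvers for nonlinear eigenvalue problems. Their degree determines the size of the linearization that has to be solved.

The nonlinear part of~\eqref{eq:common} is the choice of $q$. Elsworth and G\"uttel~\cite{EG19} proposed to obtain it by applying the AAA algorithm~\cite{AAA} to the scalar function $\vu^TF(z)\vv$. This is very cheap, but the accuracy for $F$ can fall far short of the accuracy for the surrogate~\cite{GG21,NGT}. G\"uttel, Kressner, and Vandereycken~\cite{GKV} found that a handful of probes usually closes the gap. Their method \texttt{sketchAAA} comes in two versions, with \emph{full} probes $\vw^T\vecop(F(z))$ or with \emph{tensorized} probes $\vu^TF(z)\vv$. The latter need only matrix-vector products, and the two versions are about equally accurate in the experiments of~\cite{GKV}.

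The available theory also shows little difference between them. For an approximant chosen independently of the probes, both kinds of surrogate estimate the error~\cite[Theorems~3.2 and~3.4]{GKV}. Tensorization costs only a logarithmic factor in the probability of a large underestimate~\cite{BK21}. Shao and Nakatsukasa~\cite{SN26} prove related bounds for blocks of tensorized probes and use them to study the poles of sketched resolvents. There is also a detailed theory of tensorized subspace embeddings~\cite{BM26,CEMT,SVB}, which concerns a fixed subspace and needs at least as many probes as its dimension. None of these results bounds the error for $F$ when a denominator of high degree has been fitted to a few probes. This dependence is explicitly left aside in~\cite{GKV}.

In this work we ask whether a tensorized probe remains as good as a full one when the approximant may depend on it. The answer is no. Suppose that a surrogate can be approximated to a given tolerance with degree $d$, and ask which degree is needed to approximate $F$ to that tolerance, up to a factor polynomial in~$d$. For one full probe it is enough to square the denominator, which gives degree $2d$ (Proposition~\ref{prop:full}). For tensorized probes we prove the following.
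\begin{itemize}
\item With one probe, degree $\lfloor 5d/2\rfloor$ is always sufficient (Theorem~\ref{thm:main}). It is necessary already for $2\times2$ matrices (Theorem~\ref{thm:sharp}).
\item Such a denominator cannot in general be found from the surrogate. Cubing the denominator of any accurate approximant of the surrogate works (Theorem~\ref{thm:repair}), and every rule that sees only the probe and the surrogate needs degree at least $3d-2$ (Theorem~\ref{thm:rule}).
\item With $\ell$ probes, any accurate denominator can be repaired by adding $2\lfloor d/\ell\rfloor$ poles, which are computed without evaluating $F$ (Theorem~\ref{thm:repair}).
\end{itemize}
The upper bounds do not depend on $m$, $n$, a split form of $F$, or a stable rank. They are proved for a disc or half-plane as target set, and not for finite sampling sets.

Our proofs start from an observation of Flanders~\cite{Flanders}: if $A$ has maximal rank in a linear space of matrices, then every member of the space maps the kernel of $A$ into its range. This is the source of the factor $2$ between commutative and noncommutative rank~\cite{FR04}. Extensions to matrices with polynomial or multilinear entries appear in~\cite{EGOW,MZ26}. These works concern exact rank. We need a version for numerical rank, to second order and with polynomial constants. The value $5/2$ then comes from an inequality specific to Hankel operators (Lemma~\ref{lem:half}).

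Section~\ref{sec:setting} fixes the setting and describes the repair of a denominator. The upper bounds are proved in section~\ref{sec:analysis}. Section~\ref{sec:examples} contains the examples that establish the lower bounds.

\section{Surrogate functions and their denominators}\label{sec:setting}

Let $\D$ be the open unit disc and $\T$ the unit circle. A M\"obius transformation preserves degrees and uniform errors, so a disc or half-plane may be replaced by the target set
\[
\Sigma=\{z:|z|\ge1\}\cup\{\infty\}.
\]
We assume that $F$ is continuous on $\Sigma$ and holomorphic in its interior. A \emph{rational function of degree $d$} is a quotient $P/q$, where $q$ is a scalar polynomial of degree $d$ with all zeros in $\D$ and $\deg P\le d$. Common factors are allowed. For a polynomial $q$ of formal degree $j$ we put $q^\#(z)=z^j\overline{q(1/\bar z)}$. A denominator $q$ is encoded by the Blaschke product $B_q=q/q^\#$.

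All probing vectors are independent standard Gaussian vectors, real or complex, with entries of variance one. The tensorized surrogate of~\cite{GKV} is
\begin{equation}\label{eq:surrogate}
\vg(z)=\big(\vu_1^TF(z)\vv_1,\ldots,\vu_\ell^TF(z)\vv_\ell\big)^T.
\end{equation}

We measure errors in the Hankel norm. Let $H^2$ and $H^\infty$ be the Hardy spaces of $\D$, and let $P_-$ be the orthogonal projection of $L^2(\T)$, with normalized measure, onto the complement of $H^2$. A bounded matrix function $G$ on $\T$ defines the Hankel operator $\Gamma_Gx=P_-(Gx)$ on vector-valued $H^2$. For a bounded vector- or matrix-valued function $h$ we write
\[
\|h\|_\infty=\operatorname*{ess\,sup}_{z\in\T}\|h(z)\|_F,\qquad
[h]=\|\Gamma_{\vecop(h)}\|,\qquad
s_d(h)=\sigma_{d+1}(\Gamma_{\vecop(h)}),
\]
where $\sigma_j$ is the $j$th singular value. Note that $[\,\cdot\,]$ and $s_d$ always treat a matrix as one long column. We use the following classical results. Parts (a) and (b) are the vector-valued theorems of Nehari and of Adamyan, Arov, and Krein; see~\cite[Chapters~2 and~4]{Peller}. Part (c) is the spectral factorization of $W^*W$~\cite{WM57}.

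\begin{theorem}\label{thm:classical}
Let $h$ be bounded on $\T$.
\begin{itemize}
\item[\rm(a)] $[h]=\min\{\|h-\phi\|_\infty:\phi\in H^\infty\}$.
\item[\rm(b)] $s_d(h)=\min[Bh]$, taken over all scalar Blaschke products $B$ of degree at most $d$.
\item[\rm(c)] If a square matrix function $W$ and its inverse are bounded on $\T$, then $W=\Theta O$, where $\Theta$ is unitary almost everywhere and $O,O^{-1}\in H^\infty$.
\end{itemize}
\end{theorem}

The seminorm $[\,\cdot\,]$ vanishes on $H^\infty$. For vector-valued $h,h_i$ and matrix-valued $\Phi\in H^\infty$ it satisfies
\begin{equation}\label{eq:rules}
[h]\le\|h\|_\infty,\qquad
[\Phi h]\le\sup_{z\in\D}\|\Phi(z)\|_2\,[h],\qquad
[(h_1,\ldots,h_k)]^2\le\sum_i[h_i]^2.
\end{equation}
The number $[B_qF]$ measures the quality of the denominator $q$, because
\begin{equation}\label{eq:sandwich}
\min_P\|F-P/q\|_{L^2}\le[B_qF]\le\min_P\|F-P/q\|_\infty .
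\end{equation}
The second inequality holds since $B_qP/q\in H^\infty$. For the first, write $B_qF=\phi+e$ with $\phi\in H^\infty$ and $\|e\|_\infty=[B_qF]$. Then $F-F(\infty)=P_-(\overline{B_q}\phi)+P_-(\overline{B_q}e)$, and the first term is rational with denominator $q$. Thus $s_d(F)$ lies between the best $L^2$ error and the best uniform error of degree $d$. An $L^2$ bound on $\T$ in turn gives uniform bounds on closed subsets of the interior of $\Sigma$.

A small example shows what can go wrong with a tensorized probe. Let $\eta$ be small and
\[
F(z)=\begin{bmatrix}z^{-2}&\eta^2z^{-3}\\ \eta^3z^{-4}&2\eta^5z^{-5}\end{bmatrix}.
\]
Almost every surrogate $\vu^TF\vv$ has an approximant of degree $2$ with error $O(\eta^6)$, although $F$ needs degree $5$ for this accuracy. For a full probe, the error of degree $2$ is typically at least of order $\eta^5$. Both claims are verified in section~\ref{sec:sharp}.

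The denominator found from a surrogate must therefore be enlarged if one wants a guarantee. Algorithm~\ref{alg:repair} does this. Step~2 is solvable because it imposes $\deg q$ homogeneous linear conditions on $\ell(k+1)>\deg q$ unknowns. Common zeros of the $a_i$ on $\T$ can be divided out, since $q$ has no zeros there. The passage from $q$ to $\va$ is the familiar one between Hermite--Pad\'e approximants of types II and I~\cite{Mahler}. Step~3 is a Fej\'er--Riesz factorization, with zeros at the origin added if necessary. For $\ell=1$ one may take $a_1=q$ and $b=q^2$, so the algorithm cubes the denominator.

\begin{algorithm}[t]
\caption{Repairing a denominator obtained by tensorized probing}\label{alg:repair}
\begin{algorithmic}
\Require Function $F$. Number of probes $\ell$.
\State 1.~Form the surrogate~\eqref{eq:surrogate} and compute, by any method, a rational approximant $\vr=\vp/q$ of $\vg$.
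\State 2.~Set $k=\lfloor(\deg q)/\ell\rfloor$. Find a polynomial vector $\va=(a_1,\ldots,a_\ell)^T$ of degree at most $k$, nonzero everywhere on $\T$, such that $q$ divides $\va^T\vp$.
\State 3.~Find a polynomial $b$ of degree $2k$ with all zeros in $\D$ such that $|b|^2=\sum_i|a_i|^4$ on $\T$.
\State 4.~Return the least squares approximant of $F$ with denominator $qb$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of approximants that depend on the probes}\label{sec:analysis}

The following heuristic guides the proofs. Suppose that a scalar surrogate is close to $p/q$, and differentiate with respect to the probe. First derivatives of $p/q$ have denominator $q^2$, and for a full probe they recover all of~$F$. For a tensorized probe we need the mixed derivative in $\vu$ and $\vv$, which contains the term $2pq_{\vu}q_{\vv}/q^3$. The pure second derivatives of the surrogate vanish, so $pq_{\vu}^2$ and $pq_{\vv}^2$ should be negligible modulo $q$. This does not make $pq_{\vu}q_{\vv}$ negligible, but it halves the number of poles needed to account for it.

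An arbitrary approximant need not depend smoothly on the probe. The next three lemmas replace this differentiation. We write $C$ for absolute constants that may change from line to line, and $x\lesssim y$ for $x\le Cy$. Throughout, $d\ge1$ and $0<\delta<1$. Events defined by an existence statement are projections of Borel sets and hence Lebesgue measurable.

\subsection{Preliminaries}

For two operators $A,X$ between the same Hilbert spaces, let $\kappa(A,X)$ be the least constant such that
\[
|\langle Xx,y\rangle|\le\kappa(A,X)\big(\|x\|^2+\|Ax\|^2\big)^{1/2}\big(\|y\|^2+\|A^*y\|^2\big)^{1/2}
\quad\text{for all }x,y.
\]
We call an operator \emph{tame} if it is the sum of an operator of rank at most $3d$ and an operator of norm at most~$3$. The following lemma is a quantitative form of the observation of Flanders. Its proof combines the Gaussian rotation of Maurey and Pisier~\cite{Pisier} with a matrix form of the Bernstein inequality for rational functions~\cite{BE96}.

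\begin{lemma}\label{lem:rotation}
Let $A_0$ be an operator, let $L$ be a linear map from vectors to operators, and let $\vw,\vw'$ be independent standard Gaussian vectors. Then for all $K>0$,
\[
\Prob\Big(A_0,\ L(\vw),\ L(\vw')\text{ are tame and }\kappa\big(A_0+L(\vw),L(\vw')\big)>K\Big)\le Cd/K.
\]
\end{lemma}
\begin{proof}
We first show that for tame $A_0,A_1,A_2$ and $A(\theta)=A_0+A_1\cos\theta+A_2\sin\theta$,
\begin{equation}\label{eq:average}
\frac1{2\pi}\int_0^{2\pi}\kappa\big(A(\theta),A'(\theta)\big)\,\mathrm d\theta\le Cd.
\end{equation}
Define $R(\theta)$ by replacing each $A_i$ by its low-rank part. Then $\|A-R\|\le9$ and $\|A'-R'\|\le6$, which gives $\kappa(A,A')\le100\,\kappa(R,R')+6$. After restricting to the joint row and column spaces, $R(\theta)$ is a matrix with $j\le9d$ columns. Let
\[
\Pi(\theta)=\begin{bmatrix}I\\R\end{bmatrix}(I+R^*R)^{-1}\begin{bmatrix}I&R^*\end{bmatrix}
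\]
be the orthogonal projector onto its graph. Differentiating $\Pi(x,Rx)=(x,Rx)$ gives $\Pi'(x,Rx)=(I-\Pi)(0,R'x)$. Taking the inner product with $(-R^*y,y)$, which is orthogonal to the graph, shows that $\kappa(R,R')\le\|\Pi'\|$.

Both $\Delta=\det(I+R^*R)\ge1$ and $\Delta\Pi$ are trigonometric polynomials of degree at most $2j$. Hence there is a Blaschke product $\beta$ in the variable $e^{\mathrm i\theta}$, of degree at most $4j$, such that $\beta\Pi$ extends holomorphically to the closed unit disc. Put $U=I-2\Pi$. The function $\beta U$ is unitary on the circle and therefore contractive inside. The outward radial derivative of $\|\beta Ux\|^2$ is thus nonnegative for every $x$, which says that
\[
-\mathrm i(\beta U)^*(\beta U)'=|\beta'|I-\mathrm iUU'\succeq0 .
\]
Since $U^2=I$, conjugation by $U$ changes the sign of the Hermitian matrix $\mathrm iUU'$. It follows that $2\|\Pi'\|=\|UU'\|\le|\beta'|$. The mean of $|\beta'|$ is $\deg\beta\le36d$, and~\eqref{eq:average} is proved.

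Let $Z(\vw,\vw')$ equal $\kappa(A_0+L(\vw),L(\vw'))$ if the three operators are tame, and zero otherwise. The rotation $(\vw,\vw')\mapsto(\vw\cos\theta+\vw'\sin\theta,\,-\vw\sin\theta+\vw'\cos\theta)$ preserves the distribution. On each orbit, either $Z$ vanishes identically, or we can start the orbit at a tame point and apply~\eqref{eq:average}. Hence $\E Z\le Cd$, and Markov's inequality completes the proof.
\end{proof}

For bounded matrix functions $G,H$ of the same size we write $\kappa(G,H)=\kappa(\Gamma_G,\Gamma_H)$. Let $\res(f)=\frac1{2\pi\mathrm i}\oint_\T f\,\mathrm dz$. The antiunitary map $y\mapsto\bar z\bar y$ from $H^2$ onto its complement shows that $\kappa(G,H)$ is the least constant with
\begin{equation}\label{eq:kappa}
|\res(y^THx)|\le\kappa(G,H)\big(\|x\|^2+\|\Gamma_Gx\|^2\big)^{1/2}\big(\|y\|^2+\|\Gamma_{G^T}y\|^2\big)^{1/2},\qquad x,y\in H^2.
\end{equation}
In particular $\kappa(G^T,H^T)=\kappa(G,H)$. The same map shows that $\Gamma_G$ and $\Gamma_{G^T}$ have equal singular values, and that $[h]$ is the supremum of $|\res(\psi^Th\phi)|$ over unit vectors $\psi,\phi$ in $H^2$, with $\phi$ scalar.

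For a vector $x\in H^\infty$ we put $|x|_G=\|x\|_\infty+[Gx]$. Part (b) of the next lemma supplies a substitute for the derivative of a denominator.

\begin{lemma}\label{lem:lift}
Let $\kappa(G,H)\le K$, and let $x,y\in H^\infty$ be vectors of compatible sizes.
\begin{itemize}
\item[\rm(a)] We have $[y^THx]\le K\,|x|_G\,|y|_{G^T}$.
\item[\rm(b)] There is $\dot x\in H^\infty$ with $\|\dot x\|_\infty\le K|x|_G$ and $[Hx+G\dot x]\le K|x|_G$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), apply~\eqref{eq:kappa} to $x\phi$ and $y\psi$, where $\phi,\psi\in H^2$ are scalar functions of norm one.

For (b), use Theorem~\ref{thm:classical}(c) to factor
\[
W=\begin{bmatrix}I&0\\G&I\end{bmatrix}=\Theta O,\qquad\text{and put}\qquad f=\begin{bmatrix}0\\Hx\end{bmatrix}.
\]
Let $\psi\in H^2$ be a vector of norm one and partition $O^T\psi=(y_1,y_2)$. Then $\psi^T\Theta^{-1}=(y_1^T-y_2^TG,\ y_2^T)$ has norm one in $L^2$, so $\|y_2\|^2+\|\Gamma_{G^T}y_2\|^2\le1$. For scalar $\phi\in H^2$ of norm one, \eqref{eq:kappa} gives
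\[
|\res(\psi^T\Theta^{-1}f\phi)|=|\res(y_2^THx\phi)|\le K|x|_G.
\]
By Theorem~\ref{thm:classical}(a) there is $\chi\in H^\infty$ with $\|f+\Theta\chi\|_\infty\le K|x|_G$. Write $O^{-1}\chi=(\dot x,\rho)\in H^\infty$. Then $f+\Theta\chi=(\dot x,\ Hx+G\dot x+\rho)$, which proves (b).
\end{proof}

We also need the standard small-ball estimate behind small-sample norm estimation; compare~\cite{GTP18}.

\begin{lemma}\label{lem:smallball}
Let $\vw,\vu,\vv$ be independent standard Gaussian vectors and let $\gamma>0$.
\begin{itemize}
\item[\rm(a)] If vectors $x_j$ in a Hilbert space satisfy $\sum_j\|x_j\|^2=1$, then $\Prob(\|\sum_jw_jx_j\|\le t)\le2t$ for $t>0$.
\item[\rm(b)] If $[h\vw]\le M$ with probability at least $\gamma$, then $[h]\le2M/\gamma$.
\item[\rm(c)] If $[\vu^Th\vv]\le M$ with probability at least $\gamma$, then $[h]\le16M/\gamma^2$.
\end{itemize}
Here $h$ is a fixed bounded matrix function.
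\end{lemma}
\begin{proof}
The variable $Q=\|\sum_jw_jx_j\|^2$ is a convex combination of independent $\chi^2_1$ variables. Hence $\E e^{-sQ}\le(1+2s)^{-1/2}$, and $s=1/(2t^2)$ gives $\Prob(Q\le t^2)\le\sqrt e\,t$. For (b), let $h_j$ be the columns of $h$ and apply (a), after normalization, to $x_j=\Gamma_{h_j}\phi$ for each unit vector $\phi\in H^2$. In (c), the vectors $\vv$ for which the conditional probability is at least $\gamma/2$ have measure at least $\gamma/2$. Now apply (b) twice.
\end{proof}

\subsection{One full probing vector}

We treat a full probe first. The result serves as the point of comparison, and its proof shows the basic argument in its simplest form.

\begin{proposition}\label{prop:full}
Let $g=\vw^T\vecop(F)$ and $\varepsilon>0$. With probability at least $1-\delta$, every Blaschke product $B$ of degree at most $d$ with $[Bg]\le\varepsilon$ satisfies $[B^2F]\le Cd\,\delta^{-3}\varepsilon$.
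\end{proposition}
\begin{proof}
Scale $F$ so that $\varepsilon=1$. Let $\calG$ be the set of $\vw$ for which some such $B$ has $[B^2F]>\tau$, and suppose that it has probability $\mu>0$. For $\vw\in\calG$ the operator $\Gamma_g$ is tame. Let $\vw'$ be an independent probe with surrogate $g'$. By Lemma~\ref{lem:rotation} with $K=Cd/\mu^2$, the event that $\vw,\vw'\in\calG$ and $\kappa(g,g')\le K$ has probability at least $\mu^2/2$. Fix $\vw\in\calG$ for which its conditional probability is at least $\mu/2$, and fix a corresponding $B$. Since $|B|_g\le2$, Lemma~\ref{lem:lift}(a) gives $[B^2g']\le4K$ on this event. Lemma~\ref{lem:smallball}(b) yields $\tau<[B^2F]\lesssim d/\mu^3$. Thus $\mu\le\delta$ for $\tau=Cd\,\delta^{-3}$.
\end{proof}

\subsection{Repairing the denominator for tensorized probing vectors}

To reach second derivatives, we apply the preceding lemmas to block functions of the form
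\[
\J(G,H)=\begin{bmatrix}G&0\\H&G\end{bmatrix}.
\]
The Hankel operator of a block function is tame if at most three blocks are nonzero and each of them is a column with $s_d\le1$. We also use the following consequence of two applications of Jensen's inequality. If $(\vu,\vv)\in\calG$ with probability $\mu$, and we draw $j$ independent copies of each of $\vu$ and $\vv$, then
\begin{equation}\label{eq:rectangles}
\Prob(\text{all $j^2$ pairs lie in }\calG)\ge\mu^{j^2}.
\end{equation}

\begin{theorem}\label{thm:repair}
Let $\vg$ be the surrogate~\eqref{eq:surrogate} and let $\varepsilon>0$. With probability at least $1-\delta$, the following holds simultaneously for all rational functions $\vr=\vp/q$ of degree at most $d$ and all choices in Algorithm~\ref{alg:repair}:
\[
[\vg-\vr]\le\varepsilon\quad\Longrightarrow\quad[B_{qb}F]\le C\ell\,(\ell/\delta)^{18}d^3\,\varepsilon .
\]
The degree of $qb$ is at most $d+2\lfloor d/\ell\rfloor$.
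\end{theorem}
\begin{proof}
Scale so that $\varepsilon=1$. Given $\vr$ with $[\vg-\vr]\le1$ and $\va$ as in the algorithm, let $t$ be a polynomial without zeros in the closed unit disc such that $|t|^2=\sum_i|a_i|^2$ on $\T$. Put $B=B_q$ and $\vy=\va/t$. Both $B\vr$ and $\vy^T\vr$ belong to $H^\infty$, so
\begin{equation}\label{eq:null}
\|B\|_\infty=\|\vy\|_\infty=1,\qquad[B\vg]\le1,\qquad[\vy^T\vg]\le1.
\end{equation}
With $a_i$ of formal degree $k$ we have $bb^\#=\sum_i(a_ia_i^\#)^2$. Hence $B_b=\sum_i\phi_iy_i^2$, where $\phi_i=(ta_i^\#/b^\#)^2\in H^\infty$ and $\sum_i|\phi_i|^2=|t|^4/|b|^2\le\ell$ on $\T$. By~\eqref{eq:rules},
\begin{equation}\label{eq:reduce}
[B_{qb}F]\le\ell\max_i\,[y_i^2BF].
\end{equation}

We bound the term $i=1$. Fix the other $\ell-1$ probes and denote the first by $(\vu,\vv)$. Let $\calG$ be the set of $(\vu,\vv)$ for which some admissible $\vr$ and $\va$ give $[y_1^2BF]>\tau$. Suppose that it has probability $\mu>0$. Draw an independent copy $(\vu',\vv')$ and set
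\begin{equation}\label{eq:gij}
g=\vu^TF\vv,\qquad g_{10}=\vu'^TF\vv,\qquad g_{01}=\vu^TF\vv',\qquad g_{11}=\vu'^TF\vv'.
\end{equation}
Thus $\vg=\vg_0+g\ve_1$, where $\vg_0$ is fixed. Consider the three numbers
\[
\kappa(\vg,g_{10}\ve_1),\qquad\kappa(\vg,g_{01}\ve_1),\qquad
\kappa\big(\J(\vg,g_{10}\ve_1),\J(g_{01}\ve_1,g_{11}\ve_1)\big).
\]
Each has the form required by Lemma~\ref{lem:rotation} once the remaining vectors are fixed. For the first, rotate $(\vu,\vu')$. For the other two, rotate $(\vv,\vv')$. The operator $A_0$ has symbol $\vg_0$ in the first two cases and $\J(\vg_0,0)$ in the third. If all four pairs in~\eqref{eq:gij} lie in $\calG$, then all operators involved are tame.

Take $K=Cd/\mu^4\ge1$. By~\eqref{eq:rectangles} and Lemma~\ref{lem:rotation}, with probability at least $\mu^4/2$ all four pairs lie in $\calG$ and the three numbers are at most $K$. Fix $(\vu,\vv)\in\calG$ for which this event has conditional probability at least $\mu^3/2$. Fix corresponding $B$ and $\vy$ with $[y_1^2BF]>\tau$.

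On this event, Lemma~\ref{lem:lift}(b), its transpose, and~\eqref{eq:null} give $\xi,\dot\vy\in H^\infty$ of norm at most $2K$ with
\begin{equation}\label{eq:derivs}
[Bg_{10}\ve_1+\xi\vg]\le2K,\qquad[y_1g_{10}+\dot\vy^T\vg]\le2K.
\end{equation}
For $G=\J(\vg,g_{10}\ve_1)$, this means that $|(B,\xi)|_G\lesssim K$ and $|(\dot\vy,\vy)|_{G^T}\lesssim K$. Lemma~\ref{lem:lift}(a) therefore yields
\begin{equation}\label{eq:second}
[\dot y_1Bg_{01}+y_1Bg_{11}+y_1\xi g_{01}]\lesssim K^3.
\end{equation}
The same lemma gives $[y_1Bg_{10}]\le4K$ and $[y_1Bg_{01}]\le4K$. The latter implies $[y_1\dot y_1Bg_{01}]\lesssim K^2$. The former, together with~\eqref{eq:derivs}, implies $|y_1\xi|_{\vg}\lesssim K$. One more application of Lemma~\ref{lem:lift}(a), to $y_1\xi$ and $\vy$, gives $[y_1^2\xi g_{01}]\lesssim K^2$. Multiplying~\eqref{eq:second} by $y_1$, we conclude that $[y_1^2Bg_{11}]\lesssim K^3$.

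The function $y_1^2B$ does not depend on $(\vu',\vv')$. By Lemma~\ref{lem:smallball}(c),
\[
\tau<[y_1^2BF]\lesssim K^3/\mu^6\lesssim d^3/\mu^{18}.
\]
For $\tau=Cd^3(\ell/\delta)^{18}$ this forces $\mu\le\delta/\ell$, whatever the other probes are. A union bound over $i$ and~\eqref{eq:reduce} complete the proof.
\end{proof}

By~\eqref{eq:rules} and~\eqref{eq:sandwich}, a uniform error bound for the surrogate thus becomes an $L^2$ error bound for the output of Algorithm~\ref{alg:repair}. The same probes are used to construct the approximant and to measure its error, and nothing is assumed about the method used in Step~1.

\subsection{The optimal degree for one tensorized probing vector}

For $\ell=1$, Theorem~\ref{thm:repair} gives degree $3d$. The improvement to $\lfloor5d/2\rfloor$ rests on the following inequality of Cauchy--Schwarz type.

\begin{lemma}\label{lem:half}
Let $B$ be a Blaschke product of degree at most $d$, let $\phi\in H^\infty$ be scalar, and put $f=\overline B\phi$. Then for all vectors $\vxi,\vzeta\in H^\infty$,
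\[
s_{\lfloor d/2\rfloor}(f\vxi\vzeta^T)^2\le[f\vxi\vxi^T]\,[f\vzeta\vzeta^T].
\]
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:classical}(a), the functions $\phi\vxi\vxi^T$ and $\phi\vzeta\vzeta^T$ are congruent modulo $BH^\infty$ to functions $S_1,S_2\in H^\infty$ with $\|S_1\|_\infty=[f\vxi\vxi^T]$ and $\|S_2\|_\infty=[f\vzeta\vzeta^T]$. For $\vn=\phi\,\vxi\otimes\vzeta$ we therefore have
\begin{equation}\label{eq:congruence}
\vn\vn^T=(\phi\vxi\vxi^T)\otimes(\phi\vzeta\vzeta^T)\equiv S_1\otimes S_2\pmod{BH^\infty}.
\end{equation}

Let $\mathcal K=H^2\ominus BH^2$, a space of dimension at most $d$. Let $Nx=BP_-(\overline B\vn^Tx)$ be the orthogonal projection of $\vn^Tx$ onto $\mathcal K$. The operator $N$ has the same singular values as $\Gamma_{\overline B\vn^T}$, and hence as $\Gamma_{\overline B\vn}$. So we must bound $\sigma=\sigma_j(N)$ for $j=\lfloor d/2\rfloor+1$, and we may assume $\sigma>0$.

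The bilinear form $\omega(k,k')=\res(\overline Bkk')$ on $H^2$ vanishes when either argument lies in $BH^2$. By~\eqref{eq:congruence},
\begin{equation}\label{eq:isotropic}
|\omega(Nx,Nx')|=\big|\res\big(\overline Bx^T(S_1\otimes S_2)x'\big)\big|\le\|S_1\|_\infty\|S_2\|_\infty\|x\|\,\|x'\|.
\end{equation}
The map $\mathcal Ck=B\bar z\bar k$ is an antiunitary involution of $\mathcal K$, and $\omega(k,\mathcal Ck)=\|k\|^2$. Let $\mathcal W\subset\mathcal K$ be spanned by $j$ leading left singular vectors of $N$. Since $2j>d$, there is a unit vector $k\in\mathcal W\cap\mathcal C\mathcal W$. Then $k=Nx$ and $\mathcal Ck=Nx'$ with $\|x\|,\|x'\|\le1/\sigma$. Now~\eqref{eq:isotropic} gives $\sigma^2\le\|S_1\|_\infty\|S_2\|_\infty$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$. If $s_d(\vu^TF\vv)\le\varepsilon$ with probability at least $\delta$, then
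\[
s_{\lfloor5d/2\rfloor}(F)\le Cd^3\delta^{-63}\varepsilon .
\]
Consequently, for every $\tau>0$,
\begin{equation}\label{eq:mainprob}
\Prob\Big(s_{\lfloor5d/2\rfloor}(F)>\tau\,s_d(\vu^TF\vv)\Big)\le C\,(d^3/\tau)^{1/63}.
\end{equation}
\end{theorem}
\begin{proof}
Scale so that $\varepsilon=1$. Let $\calG=\{(\vu,\vv):s_d(\vu^TF\vv)\le1\}$ and $\gamma=\delta^9/4$.

\emph{Step 1: choice of a probe.} Draw $\vu,\vu',\vu''$ and $\vv,\vv',\vv''$ independently. Use the notation~\eqref{eq:gij}, and set $g_{20}=\vu''^TF\vv$ and $g_{02}=\vu^TF\vv''$. Consider the five numbers
\begin{gather*}
\kappa(g,g_{10}),\qquad\kappa(g,g_{01}),\qquad\kappa\big(\J(g,g_{10}),\J(g_{01},g_{11})\big),\\
\kappa\big(\J(g,g_{10}),\J(g_{20},0)\big),\qquad\kappa\big(\J(g,g_{01}),\J(g_{02},0)\big).
\end{gather*}
Lemma~\ref{lem:rotation} applies to the first three as before. For the fourth, rotate $(\vu,\vu'')$ and let $A_0$ have symbol $\J(0,g_{10})$. The fifth is symmetric to the fourth. Let $\mathcal E$ be the event that all nine pairs lie in $\calG$ and that the five numbers are at most $K=Cd/\gamma\ge1$. By~\eqref{eq:rectangles} and Lemma~\ref{lem:rotation}, $\Prob(\mathcal E)\ge2\gamma$.

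From now on, fix $(\vu,\vv)\in\calG$ for which $\mathcal E$ has conditional probability at least $2\gamma$. Fix also a Blaschke product $B$ of degree at most $d$ with $[Bg]\le1$. Let $\mathcal U$ be the set of $\vu'$ with $\Prob(\mathcal E\mid\vu')\ge\gamma$, and define $\mathcal V$ in the same way for $\vv'$. Both sets have measure at least $\gamma$.

\emph{Step 2: second-order relations.} For $\vu'\in\mathcal U$ we have $\kappa(g,g_{10})\le K$. Lemma~\ref{lem:lift}(b) gives a scalar function $\xi_{\vu'}\in H^\infty$, depending only on $\vu'$, with
\begin{equation}\label{eq:xi1}
\|\xi_{\vu'}\|_\infty\le2K,\qquad[B\vu'^TF\vv+\xi_{\vu'}g]\le2K.
\end{equation}
Apply Lemma~\ref{lem:lift}(a) with $G=\J(g,g_{10})$, $x=(B,\xi_{\vu'})$, and $y=(\xi_{\vu'},B)$, for which $|x|_G,|y|_{G^T}\lesssim K$. On $\mathcal E$, the third and fourth numbers above give
\[
[2\xi_{\vu'}Bg_{01}+B^2g_{11}]\lesssim K^3,\qquad[\xi_{\vu'}Bg_{20}]\lesssim K^3.
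\]
The two functions are linear in $\vv'$ and $\vu''$, respectively. With $M=K^3/\gamma$, Lemma~\ref{lem:smallball}(b) yields
\begin{equation}\label{eq:xi2}
[2\xi_{\vu'}B\vu^TF+B^2\vu'^TF]\lesssim M,\qquad[\xi_{\vu'}BF\vv]\lesssim M.
\end{equation}
In the same way, for each $\vv'\in\mathcal V$ there is $\zeta_{\vv'}\in H^\infty$ with
\begin{equation}\label{eq:zeta}
\|\zeta_{\vv'}\|_\infty\le2K,\qquad[B\vu^TF\vv'+\zeta_{\vv'}g]\le2K,\qquad[\zeta_{\vv'}B\vu^TF]\lesssim M.
\end{equation}

\emph{Step 3: collecting the directions.} Let $x$ be a unit vector. By Lemma~\ref{lem:smallball}(a), $|\vu'^Tx|>\gamma/4$ on a subset of $\mathcal U$ of measure at least $\gamma/2$. Hence
\[
\tfrac1{32}\gamma^3I\preceq\E\big(\overline{\vu'}\vu'^T\,\mathbf 1_{\vu'\in\mathcal U}\big)\preceq I.
\]
The mean of a finite-dimensional random variable lies in the convex hull of its range. So this matrix equals $\sum_i\lambda_i\overline{\vu'_i}\vu_i'^T$ for finitely many $\vu'_i\in\mathcal U$ and weights $\lambda_i\ge0$ with $\sum_i\lambda_i\le1$. Let $U$ be the matrix with rows $\sqrt{\lambda_i}\,\vu_i'^T$, and let $\vxi$ be the vector with entries $\sqrt{\lambda_i}\,\xi_{\vu'_i}$. Construct $V$ and $\vzeta$ from $\mathcal V$ in the same way. Then $U$ and $V$ are contractions with left inverses of norm $\lesssim\gamma^{-3/2}$, and $\|\vxi\|_\infty,\|\vzeta\|_\infty\le2K$.

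Stacking~\eqref{eq:xi1}--\eqref{eq:zeta} by means of~\eqref{eq:rules} gives
\begin{gather}
[BUF\vv+g\vxi]\le2K,\qquad[B\vu^TFV^T+g\vzeta^T]\le2K,\label{eq:stack1}\\
[B\vxi(F\vv)^T]\lesssim M,\qquad[B\vzeta\vu^TF]\lesssim M,\qquad[2B\vxi\vu^TF+B^2UF]\lesssim M.\label{eq:stack2}
\end{gather}
Multiply the three functions in~\eqref{eq:stack2} on the right by $U^T$, $V^T$, and $V^T$, respectively, and substitute~\eqref{eq:stack1}. Each substitution costs $O(K^2)$, so
\begin{equation}\label{eq:three}
[g\vxi\vxi^T]\lesssim M,\qquad[g\vzeta\vzeta^T]\lesssim M,\qquad[B^2UFV^T-2g\vxi\vzeta^T]\lesssim M.
\end{equation}

\emph{Step 4: the last $\lfloor d/2\rfloor$ poles.} Since $[Bg]\le1$, there is $\phi\in H^\infty$ such that $f=\overline B\phi$ satisfies $\|g-f\|_\infty\le1$. The bounds~\eqref{eq:three} remain true with $f$ in place of $g$. By Lemma~\ref{lem:half} and Theorem~\ref{thm:classical}(b), there is a Blaschke product $\widetilde B$ of degree at most $\lfloor d/2\rfloor$ with $[\widetilde Bf\vxi\vzeta^T]\lesssim M$. Hence $[\widetilde BB^2UFV^T]\lesssim M$, and
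\[
[\widetilde BB^2F]\lesssim M\gamma^{-3}\lesssim d^3\gamma^{-7}\lesssim d^3\delta^{-63}.
\]
The degree of $\widetilde BB^2$ is at most $\lfloor5d/2\rfloor$, which proves the first claim. The bound~\eqref{eq:mainprob} is trivial if $s_{\lfloor5d/2\rfloor}(F)=0$. Otherwise take $\varepsilon=s_{\lfloor5d/2\rfloor}(F)/\tau$.
\end{proof}

The bound~\eqref{eq:mainprob} plays the role of the first estimate in~\cite[Theorem~3.4]{GKV}, with the fixed approximant replaced by the best one for each probe. We have not optimized the exponents of $d$ and $\delta$, and they are too large to give numerically useful error bounds. Their purpose is to keep the loss polynomial. If the errors decay geometrically, a factor $d^3$ corresponds to $O(\log d)$ additional poles, which is of lower order than the differences between $2d$, $5d/2$, and $3d$.

\section{Examples and lower bounds}\label{sec:examples}

The two lower bounds use $2\times2$ matrix polynomials in $1/z$ with a small parameter $\eta>0$. Almost surely $\vu$ and $\vv$ are multiples of $(1,\alpha)^T$ and $(1,\beta)^T$ for some $\alpha,\beta$, so that
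\begin{equation}\label{eq:2x2}
\vu^TF\vv=c\,(F_{11}+\alpha F_{21}+\beta F_{12}+\alpha\beta F_{22}),\qquad c\ne0.
\end{equation}
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ with the probe and all other parameters fixed. For functions they refer to the uniform norm on $\T$.

\subsection{The degree $\lfloor5d/2\rfloor$ is necessary}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $j=\lfloor d/2\rfloor$, $X=\eta^3z^{-d}$, $Y=\eta^2z^{-j}$, and
\[
F_\eta=z^{-d}\begin{bmatrix}1&Y\\X&2XY\end{bmatrix}.
\]
Almost surely, $\vu^TF_\eta\vv$ has a rational approximant of degree $d$ with uniform error $O(\eta^6)$. On the other hand, $s_{\lfloor5d/2\rfloor-1}(F_\eta)\ge2\eta^5$. Hence, for every $\tau>0$,
\[
\lim_{\eta\to0}\Prob\Big(s_{\lfloor5d/2\rfloor-1}(F_\eta)>\tau\,s_d(\vu^TF_\eta\vv)\Big)=1.
\]
\end{theorem}
\begin{proof}
With $x=\alpha X$ and $y=\beta Y$, the surrogate is $cz^{-d}(1+x+y+2xy)$. We have
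\[
(1+x+y+2xy)(1-x-y+y^2)=1-x^2+y^3-xy^2-2x^2y+2xy^3=1+O(\eta^6).
\]
Since $2j\le d$, the function
\[
q=z^d(1-x-y+y^2)=z^d-\alpha\eta^3-\beta\eta^2z^{d-j}+\beta^2\eta^4z^{d-2j}
\]
is a polynomial. For small $\eta$ it has degree $d$ and all its zeros lie in $\D$. Thus $c/q$ is the required approximant.

The last entry of $F_\eta$ is $2\eta^5z^{-D}$ with $D=2d+j=\lfloor5d/2\rfloor$. The Hankel operator of $z^{-D}$ has $D$ singular values equal to one, so $s_{D-1}(F_\eta)\ge2\eta^5$.
\end{proof}

The same obstruction holds in the weaker $L^2$ norm. The leading $D\times D$ Hankel matrix of $z^{-D}$ is a permutation matrix, while that of a rational function of lower degree is singular. Their $L^2$ distance is therefore at least $D^{-1/2}$.

For $d\ge2$ we have $2d\le D-1$, so $s_{2d}(F_\eta)\ge2\eta^5$. By Proposition~\ref{prop:full}, a full probe of the same function satisfies $s_d(\vw^T\vecop(F_\eta))\ge\delta^3\eta^5/(Cd)$ with probability at least $1-\delta$. The ratio between the best errors of the two surrogates thus tends to infinity in probability.

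\subsection{Poles computed from the surrogate alone}

The factor $\widetilde B$ in the proof of Theorem~\ref{thm:main} depends on $F$, and not only on the surrogate. This cannot be avoided. By a \emph{rule of degree $D$} we mean a measurable map $\Psi$ that assigns a Blaschke product of degree at most $D$ to the data $(\vu,\vv,\varepsilon,g)$, where $g=\vu^TF\vv$ is known exactly on all of $\Sigma$. Theorem~\ref{thm:repair} shows that degree $3d$ is enough.

\begin{theorem}\label{thm:rule}
Let $d\ge3$, let $\Psi$ be a rule of degree $3d-3$, and let $\tau>0$ and $0<\delta<1$. There are $\varepsilon>0$ and a $2\times2$ matrix polynomial $F$ in $1/z$ such that, with probability at least $1-\delta$, the surrogate $g$ has a rational approximant of degree $d$ with uniform error at most $\varepsilon$, and yet
\[
[\Psi(\vu,\vv,\varepsilon,g)\,F]>\tau\varepsilon .
\]
\end{theorem}
\begin{proof}
We construct a random $F$ with a parameter $a$ that the surrogate does not reveal. Fix an integer $A>2d/\delta$ and put $\varepsilon=\eta^{6d-5/3}$. Let $\mathcal P$ be the space of polynomials of degree less than $d$, and let $\mathcal N$ be the span of $z^{-1},\ldots,z^{-3d}$. For $a=0,\ldots,A$, define $\xi_a\in\mathcal P$ as the truncated square root
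\[
\xi_a(z)=\eta^{3d}\sum_{k=0}^{d-1}\binom{1/2}{k}\Big(\frac{az}{\eta}\Big)^k=O(\eta^{2d+1}).
\]
Then
\begin{equation}\label{eq:sqrt}
\xi_a^2=\eta^{6d}+a\eta^{6d-1}z+z^d\chi_a,\qquad\chi_a\in\mathcal P,\qquad\chi_a=O(\eta^{4d+2}),\qquad\chi_0=0.
\end{equation}
For $p\in\mathcal P$ let $\rho(p)=z^{-d}+pz^{-2d}+p^2z^{-3d}$. This differs from $1/(z^d-p)$ by $O(\|p\|_\infty^3)$ when $p$ is small.

Choose independently $a$ uniformly in $\{1,\ldots,A\}$, $p$ uniformly in the ball of radius $\eta^{2d}$ of $\mathcal P$, and $\nu$ uniformly in the ball of radius $\eta^{6d-4/3}$ of $\mathcal N$. Set
\[
F=\begin{bmatrix}\rho(p)+\nu&\xi_0(z^{-2d}+2pz^{-3d})\\ \xi_a(z^{-2d}+2pz^{-3d})&2\xi_a\xi_0z^{-3d}\end{bmatrix}.
\]

\emph{The surrogate.} Fix the probe. Put $\hat p=p+\alpha\xi_a+\beta\xi_0$ and $\tilde p=\hat p-\alpha^2\chi_a$. Since $\rho$ is quadratic, \eqref{eq:2x2} and~\eqref{eq:sqrt} give
\[
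g/c=\rho(\hat p)+\nu-(\alpha^2\xi_a^2+\beta^2\xi_0^2)z^{-3d}=\rho(\tilde p)+\tilde\nu,
\]
where
\[
\tilde\nu-\nu=\big(\hat p^2-\tilde p^2-(\alpha^2+\beta^2)\eta^{6d}-\alpha^2a\eta^{6d-1}z\big)z^{-3d}=O(\eta^{6d-1}).
\]
This difference lies in $\mathcal N$ and does not depend on $\nu$. In particular, $c/(z^d-\tilde p)$ approximates $g$ with error $O(\eta^{6d-4/3})=o(\varepsilon)$, uniformly in $a,p,\nu$.

Given $a$ and $p$, the variable $\tilde\nu$ is a translate of $\nu$ by a vanishing fraction of the radius of its ball. Given $a$, the same is true of $\tilde p$ and $p$. So the law of $(a,\tilde p,\tilde\nu)$ is within $o(1)$ in total variation of the product law of $(a,p,\nu)$. The output of $\Psi$ is a function of $(\tilde p,\tilde\nu)$, and is therefore independent of $a$ up to $o(1)$.

\emph{One denominator serves few values of $a$.} The entry $F_{22}$ depends only on $a$. It is a polynomial in $a$ of degree $d-1$, whose coefficient of $a^2$ is $-\frac14\eta^{6d-2}z^{-(3d-2)}$. Suppose that a Blaschke product $B$ of degree at most $3d-3$ satisfies $[BF_{22}]\le\tau\varepsilon$ for $d$ different values of $a$. Lagrange interpolation in $a$ then gives
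\[
\eta^{6d-2}\,[Bz^{-(3d-2)}]\le C_{A,d}\,\tau\eta^{6d-5/3},
\]
with a constant depending only on $A$ and $d$. But $[Bz^{-(3d-2)}]\ge s_{3d-3}(z^{-(3d-2)})=1$, so this is impossible for small $\eta$.

For a fixed probe, the probability that $[\Psi F]\le\tau\varepsilon$ is thus at most $d/A+o(1)$. By dominated convergence, for small $\eta$ the event in the theorem has probability at least $1-\delta$ jointly over the probe and $F$. Some realization of $F$ then has the required property.
\end{proof}

\begin{remark}
The constant $5/2$ is specific to two independent factors. For the symmetric probe $\vv^TF\vv$, take $X$ as in Theorem~\ref{thm:sharp} and $F=z^{-d}\big[\begin{smallmatrix}1&X/2\\X/2&X^2\end{smallmatrix}\big]$. The surrogate is within $O(\eta^9)$ of a multiple of $z^{-d}/(1-\beta X)$, while $s_{3d-1}(F)\ge\eta^6$. For Kronecker probes with $d+1\ge4$ factors, consider the tensor-valued function whose surrogates are the multiples of
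\[
z^{-d}+\sum_{a=0}^d\alpha_a\xi_az^{-2d}+2\sum_{a<a'}\alpha_a\alpha_{a'}\xi_a\xi_{a'}z^{-3d}.
\]
By~\eqref{eq:sqrt}, this is within $O(\eta^{6d-1})$ of $1/(z^d-p)$ with $p=\sum_a(\alpha_a\xi_a-\alpha_a^2\chi_a)$. The interpolation argument above shows that $s_{3d-3}$ of the tensor is at least of order $\eta^{6d-2}$.
\end{remark}

\section{Conclusions}

Tensorized and full probes are nearly equivalent for estimating the error of a fixed approximant, but not for choosing one. When the surrogate has degree $d$, one full probe guarantees degree $2d$ for $F$. One tensorized probe guarantees exactly $\lfloor5d/2\rfloor$, and between $3d-2$ and $3d$ poles are needed if they must be found from the surrogate. With $\ell$ tensorized probes, $2\lfloor d/\ell\rfloor$ additional poles always suffice. Our extremal examples rely on exact relations between the entries of $F$, so they do not conflict with the good practical behavior reported in~\cite{GKV}.

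Several questions remain open. We do not know whether the term $2\lfloor d/\ell\rfloor$ can be reduced for $\ell\ge2$, where our examples do not apply. Nor do we know whether degree $3d$ suffices for Kronecker probes with arbitrarily many factors. Finally, a guarantee for an implementation of \texttt{sketchAAA} would require versions of our bounds for finite sampling sets and for the barycentric numerator, with a much milder dependence on the failure probability.

\end{document}
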